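# A Minimum Sampling Rate for Almost Sure Output Regulation by Linear Hybrid Regulators under Poisson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The output regulation problem (ORP) is studied for a linear plant whose regulation error is measured at the instants of a Poisson process. The plant satisfies the classical solvability conditions. The regulator is a linear hybrid system with constant matrices, of any order and architecture, and it must work for all disturbance and reference matrices. Rare long gaps between samples impose a minimum sampling rate for mean-square regulation of an unstable plant. We prove that a minimum rate of the same order remains when only almost sure convergence is required. For a single-output plant whose unstable poles sum to $h$, the critical rate lies between $h/20$ and $2h$, whatever the order of the plant. Below $h/20$, even convergence in probability fails. With $p$ outputs, the result holds for an explicit index $h$, with $20$ replaced by a constant depending only on $p$. The critical rate is exactly half the largest pole when the exogenous signals are constant, the closed right half-plane poles are real and positive, and the output is injective on the unstable subspace. The upper constant $2$ cannot be reduced, even by scheduling the gains on a fixed number of past inter-sampling intervals.

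## 1. Introduction

### 1.1. Background

In the ORP, a controller driven by the regulation error has to cancel the effect of references and disturbances produced by a known exosystem. For linear plants with continuous measurements, the problem is settled by the internal model principle [1, 2].

When measurements arrive sporadically, the usual regulator is a linear hybrid system, which flows with constant matrices and is reset with constant matrices at each sample. The pre-processing and post-processing designs of [3], for bounded inter-sampling intervals, have this form. So does the regulator of Basu, Ferrante and Fiacchini [4], who treat Poisson sampling and give sufficient linear matrix inequalities for mean-square exponential stability. Their result leaves open how slow the sampling may be before every regulator of this kind fails.

Randomly sampled systems have a long history [5, 6], and [7] gives exact matrix inequalities for mean-square stabilization by held state feedback. The standard limitations for unreliable channels concern second moments. They include the critical arrival probability of the Kalman filter [8] and, for scalar channels, conditions on the product or sum of the unstable poles [9, 10].

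Second moments can be dominated by rare events, so these limitations need not affect typical sample paths. Indeed, a scheme that may use all past sampling instants recovers a noise-free observable state from finitely many Poisson samples, almost surely and at every rate. See [11, 12] for Kalman filtering under random sampling. The closest pathwise converse known to us is that of Ranade and Sahai [13], for a scalar discrete-time system with a random actuator gain. We know of no earlier lower bound on the sampling rate for almost sure regulation that covers linear hybrid regulators of arbitrary order.

### 1.2. Contributions

Let $\lambda_{\rm as}$ be the critical sampling rate for almost sure regulation by constant-matrix linear hybrid regulators, with the disturbance and reference matrices unknown. Under the classical solvability conditions, Theorem 1 proves that
$$
\max\Big\{\frac{\alpha}{2},\frac{h}{\kappa_p}\Big\}\le\lambda_{\rm as}\le 2h,\qquad \kappa_p=5(p+1)^2\log_2(p+1). \tag{1}
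$$
Here $p$ is the number of outputs, $\alpha$ is the largest real part of an unstable pole, and $h$ is the index (4), which is the sum of the unstable poles when $p=1$.

The main contribution is the lower bound. Every rate above $2h$ also permits mean-square regulation, so weakening the requirement to almost sure convergence saves at most a factor $2\kappa_p$, for plants of any order. For $p=1$, the upper bound is the Poisson counterpart of [9, 10].

Theorem 2 gives a class of plants with $\lambda_{\rm as}=\alpha/2$. Theorem 3 shows that the upper constant $2$ is optimal, even for gains scheduled on a fixed number of past intervals. Theorem 4 determines which unstable single-output plants can be stabilized at every rate when there is no exosystem.

The converse reads the closed loop backward in time and constructs a supermartingale for the resulting control problem. Its main tool is an inequality of Turán–Nazarov type [14, 15] whose constants depend on the number of outputs rather than on the number of exponentials. The level-set iteration in its proof follows John and Nirenberg [16]. We also use a perturbation argument from nonlinear Perron–Frobenius theory [17] and a classical type of estimate for Volterra operators [18].

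Section 2 states the problem, and Section 3 makes two reductions. Section 4 proves the results. Sections 5 and 6 contain examples and conclusions.

### 1.3. Notations

Probability and expectation are $\mathbb P$ and $\mathbb E$. The spectrum of $A$ is $\sigma(A)$, and "unstable" refers to the open right half-plane. Subspaces are complex. In an inner product space, $M^\dagger$ is the adjoint of $M$. An operator $D$ is *accretive* if $D+D^\dagger\ge0$, in which case $\|e^{Dt}z\|$ is nondecreasing in $t$. The pseudoinverse of $X$ is $X^\#$. A superscript $+$ marks the value after a jump.

## 2. Problem Formulation

Consider the plant and exosystem
$$
\dot x=Ax+Bu+Ew,\qquad e=Cx-Fw,\qquad \dot w=Sw, \tag{2}
$$
with $x\in\mathbb R^n$, $e\in\mathbb R^p$, $\dim w\ge1$ and $\sigma(S)\subset i\mathbb R$. The error is measured at the points $0<t_1<t_2<\cdots$ of a Poisson process of rate $\lambda$. Throughout, $\delta$ is an exponential random variable of rate $\lambda$.

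**Assumption 1.** $(A,B)$ is stabilizable and $(A,C)$ is detectable. ⋄

**Assumption 2.** $\begin{bmatrix}A-i\omega I&B\\ C&0\end{bmatrix}$ has full row rank for every $i\omega\in\sigma(S)$. ⋄

A linear hybrid regulator is a system of any finite order of the form
$$
\dot\xi=A_c\xi\quad(t\ne t_k),\qquad \xi^+=J_c\xi+L_ce\quad(t=t_k),\qquad u=K_c\xi. \tag{3}
$$
This class contains the regulators of [3, 4] and constant-gain controllers with zero-order hold.

**Problem 1.** Find constant matrices in (3) such that, from every initial condition:

1. $(x,\xi)\to0$ almost surely when $w=0$;
2. $e\to0$ almost surely for every $E$ and $F$.

Let $\lambda_{\rm as}$ be the infimum of the rates at which Problem 1 is solvable. Let $X_u$ be the unstable subspace of $A$, and define
$$
\alpha=\max_{a\in\sigma(A)}\operatorname{Re}a,\qquad
h=h(A,C)=\max_{\substack{0\ne V\subset X_u\\ AV\subset V}}\frac{\operatorname{Re}\operatorname{tr}(A|_V)}{\dim CV}. \tag{4}
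$$
If $X_u=0$, set $\alpha=h=0$. Detectability gives $\dim CV\ge1$, and the ratio takes finitely many values. If $C$ is injective on $X_u$, then $h=\alpha$.

The converse results cover more regulators and a weaker kind of convergence than Problem 1. We say that (3) has *memory $m$* if the matrices in force on $[t_k,t_{k+1})$, including the jump at $t_k$, are measurable functions of $t,t_k,\dots,t_{k-m}$ that are locally bounded in $t$. Here $t_j=0$ for $j\le0$. Memory $0$ allows constant matrices, time-varying matrices and timer-dependent holds. Memory $1$ also allows jump gains that depend on the last inter-sampling interval.

**Definition 1.** The rate $\lambda$ is *insufficient for memory $m$* if there is a finite list of data $(x(0),w(0),F)$ whose closed-loop errors $e^1,e^2,\dots$, for $E=0$ and $\xi(0)=0$, satisfy
$$
\lim_{\varepsilon\to0}\ \sup\ \mathbb P\Big[\max_i\|e^i(T)\|<\varepsilon\Big]=0.
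$$
The supremum is over all $T>0$ and all regulators with memory $m$.

At an insufficient rate, the listed errors all converge to zero with probability $0$, and at least one of them fails to converge to zero in probability. In particular, Problem 1 is unsolvable.

## 3. Solution Outline

### 3.1. A regulator with hybrid observer and internal model

We first recall a standard construction. Choose a real matrix $N$ with $p$ columns such that
$$
\begin{bmatrix}A-i\omega I&BN\\ C&0\end{bmatrix}\ \text{is invertible for all } i\omega\in\sigma(S). \tag{5}
$$
By detectability, the first $n$ columns of the matrix in Assumption 2 are independent, so $p$ further columns complete them to a basis. Each determinant in (5) is therefore a nonzero polynomial in $N$, and a generic $N$ works.

Let $(S_0,c_0)$ be an observable single-output pair whose characteristic polynomial is the minimal polynomial of $S$. Put
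$$
G_1=I_p\otimes S_0,\quad \Gamma=N(I_p\otimes c_0),\quad
\mathcal A=\begin{bmatrix}A&B\Gamma\\0&G_1\end{bmatrix},\quad \mathcal C=\begin{bmatrix}C&0\end{bmatrix}.
$$
The pair $(\mathcal A,\mathcal C)$ is detectable. Indeed, suppose $(x,d)$ is an unobservable eigenvector with eigenvalue in the closed right half-plane. Assumption 1 gives $d\ne0$, so the eigenvalue lies in $\sigma(S)$. Then (5) gives $(I_p\otimes c_0)d=0$, contradicting observability of $(S_0,c_0)$.

With $A+BK$ Hurwitz, use the regulator
$$
\dot\chi=\mathcal A\chi+\operatorname{col}(B,0)u,\qquad \chi^+=\chi+L(e-\mathcal C\chi),\qquad u=\begin{bmatrix}K&-\Gamma\end{bmatrix}\chi. \tag{6}
$$
Under (5), the equations $XS=AX+BNR+E$ and $CX=F$ are solvable for every $E,F$ [2, Theorem 1.9]. The minimal polynomial of $S$ annihilates $Rw(t)$. Hence $-Rw=(I_p\otimes c_0)d$ for a solution of $\dot d=G_1d$.

Set $\tilde x=x-Xw$ and $\tilde\chi=\operatorname{col}(\tilde x,d)-\chi$. Then $e=C\tilde x$ and
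$$
\dot{\tilde x}=(A+BK)\tilde x-B\begin{bmatrix}K&-\Gamma\end{bmatrix}\tilde\chi,\qquad
\dot{\tilde\chi}=\mathcal A\tilde\chi,\qquad \tilde\chi^+=(I-L\mathcal C)\tilde\chi. \tag{7}
$$
Exponential convergence of $\tilde\chi$, almost surely or in mean square, passes to $e$. It passes to the whole state when $w=0$. Thus only $L$ remains to be chosen.

We use coordinates in which $\mathcal A=\operatorname{diag}(\mathcal A_1,\mathcal A_2)$ and $\mathcal C=[\mathcal C_1\ \ \mathcal C_2]$, where $\mathcal A_2$ is Hurwitz and $\sigma(\mathcal A_1)$ lies in the closed right half-plane. The pair $(\mathcal A_1,\mathcal C_1)$ is observable. We always take $L=\operatorname{col}(L_1,0)$.

### 3.2. Time reversal for an arbitrary regulator

Now take any regulator with memory $m$, and let $E=0$, $\xi(0)=0$. Call
$$e^\circ(t)=Ce^{At}x(0)-Fe^{St}w(0)$$
an *open-loop error*. The vector $(x-e^{At}x(0),\xi)$ starts at zero. It follows the unforced closed loop, with an additional jump $\operatorname{col}(0,L_c)e^\circ(t_k)$ at each sample. Therefore
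$$
e(T)=e^\circ(T)+\sum_{t_k<T}R_k\,e^\circ(t_k),\qquad R_k=\begin{bmatrix}C&0\end{bmatrix}\Phi(T,t_k^+)\operatorname{col}(0,L_c), \tag{8}
$$
where $\Phi$ is the closed-loop transition matrix. The weight $R_k$ depends only on the sampling instants from $t_{k-m}$ onward.

Let $V$ be a finite-dimensional inner product space. We call $M:V\to V$, $H:V\to\mathbb C^p$ a *test pair* if the real and imaginary parts of $He^{Mt}v$ are open-loop errors for every $v\in V$. Restricting $(A,C)$ to an invariant subspace gives a test pair with $w(0)=0$.

By (8), the corresponding closed-loop errors at time $T$ are the real and imaginary parts of $\mathcal E(T)v$, where
$$
\mathcal E(T)=He^{MT}+\sum_{t_k<T}R_kHe^{Mt_k}.
$$
Put $D=M^\dagger$ and $Y=\operatorname{im}H^\dagger$, so $\dim Y\le p$. List the numbers $T-t_k>0$ as $\tau_1<\tau_2<\cdots$. They form a Poisson process on $(0,T)$, which we extend independently beyond $T$.

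For a unit vector $y_0\in\mathbb C^p$, taking adjoints gives $\mathcal E(T)^\dagger y_0=z(T)$, where
$$
\dot z=Dz,\qquad z(0)=H^\dagger y_0,\qquad z(\tau_j^+)-z(\tau_j^-)\in Y. \tag{9}
$$
The jump at $\tau_j=T-t_k$ is $H^\dagger R_k^\top y_0$, which is a function of $\tau_1,\dots,\tau_{j+m}$. Jumps after $T$ are set to zero.

**Lemma 1.** *Suppose a test pair has $D$ accretive and $DY\not\subset Y$. Suppose also that, for some $s>0$,*
$$
\mathbb E\big[\operatorname{dist}(e^{D\delta}z,Y)^{-s}\big]\le\operatorname{dist}(z,Y)^{-s}\qquad\text{for all } z\notin Y. \tag{10}
$$
*Then $\lambda$ is insufficient for memory $0$.*

*Proof.* Choose $y_0$ with $Dz(0)\notin Y$. Put $f_j=\operatorname{dist}(z(\tau_j),Y)$, which is unaffected by the jump at $\tau_j$. By analyticity, $f_1>0$ almost surely. Its law depends on neither $T$ nor the regulator.

Given $\tau_1,\dots,\tau_j$, the vector $z(\tau_j^+)$ is known and the next interval is exponential. By (10), $(f_1/f_j)^s$ is a nonnegative supermartingale starting at $1$. The maximal inequality gives
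$$
\mathbb P\Big[\inf_jf_j<\varepsilon\Big]\le\mathbb P\big[f_1<\sqrt\varepsilon\big]+\varepsilon^{s/2}.
$$
Accretivity gives $\|\mathcal E(T)\|\ge\|z(T)\|\ge\min\{\|z(0)\|,\inf_jf_j\}$. Definition 1 therefore holds for the data associated with an orthonormal basis of $V$. ∎

The two reductions leave the following task.

**Problem 2.** For large $\lambda$, find $L$ that makes $\tilde\chi$ in (7) converge exponentially. For small $\lambda$, find a test pair satisfying Lemma 1.

## 4. Main Results

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\kappa_p=5(p+1)^2\log_2(p+1)$.*

*(a) Every rate $\lambda<\max\{\alpha/2,\ h/\kappa_p\}$ is insufficient for memory $0$.*

*(b) If $\lambda>2h$, then (6) solves Problem 1 for a suitable $L$. Convergence is exponential, both almost surely and in mean square.*

*In particular, (1) holds.*

The proof uses four lemmas. The first finds a subsystem and a norm in which all growth takes place in the measured directions.

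**Lemma 2.** *Let $(M,H)$ be a real observable pair with all eigenvalues unstable, and let $h=h(M,H)$. Given an inner product, let $\Pi$ be the orthogonal projector with kernel $\ker H$.*

*(i) For every $\mu>2h$, there is a real inner product with $M+M^\dagger\le\mu\Pi$.*

*(ii) There are a nonzero invariant subspace $V$ and an inner product on $V$ for which the restricted pair satisfies $M+M^\dagger=2h\Pi$.*

*Proof.* Write $Q(\Sigma)=\Sigma H^\top(H\Sigma H^\top)^\#H\Sigma$. In the inner product with Gram matrix $\Sigma^{-1}$,
$$(M+M^\dagger)\Sigma=M\Sigma+\Sigma M^\top,\qquad \Pi\Sigma=Q(\Sigma).$$
For a symmetric $R>0$, define
$$
\Sigma(R)=\Big(\int_0^\infty e^{-M^\top t}H^\top R^{-1}He^{-Mt}\,dt\Big)^{-1}.
$$
This matrix is continuous and increasing in $R$, and it solves $M\Sigma+\Sigma M^\top=\Sigma H^\top R^{-1}H\Sigma$.

Fix $\varepsilon>0$ and put $c_\varepsilon=\varepsilon/\operatorname{tr}(H\Sigma(I)H^\top+\varepsilon I)$. Send $R$ to $H\Sigma(R)H^\top+\varepsilon I$ divided by its trace. This map preserves the compact convex set $\{R\ge c_\varepsilon I,\ \operatorname{tr}R=1\}$. By Brouwer's theorem it has a fixed point $R_\varepsilon$.

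Set $\Sigma_\varepsilon=\Sigma(R_\varepsilon)\le\Sigma(I)$ and $\mu_\varepsilon=\operatorname{tr}(H\Sigma_\varepsilon H^\top+\varepsilon I)$. Then
$$
M\Sigma_\varepsilon+\Sigma_\varepsilon M^\top=\mu_\varepsilon\Sigma_\varepsilon H^\top(H\Sigma_\varepsilon H^\top+\varepsilon I)^{-1}H\Sigma_\varepsilon\le\mu_\varepsilon Q(\Sigma_\varepsilon). \tag{11}
$$
Thus $M+M^\dagger\le\mu_\varepsilon\Pi$. Compressing to an invariant subspace $V'$ and taking traces gives $2\operatorname{Re}\operatorname{tr}(M|_{V'})\le\mu_\varepsilon\dim HV'$. Hence $\mu_\varepsilon\ge2h$.

Along a sequence $\varepsilon\to0$, we have $\Sigma_\varepsilon\to\Sigma$ and $\mu_\varepsilon\to\mu_0=\operatorname{tr}H\Sigma H^\top\ge2h$. In particular, $\Sigma\ne0$. The middle term of (11) decreases if $\varepsilon I$ is replaced by a fixed $\varepsilon'I\ge\varepsilon I$. Letting $\varepsilon\to0$ and then $\varepsilon'\to0$ gives
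$$
M\Sigma+\Sigma M^\top\ge\mu_0Q(\Sigma)\ge0.
$$
If $\Sigma v=0$, the quadratic form of the left side vanishes at $v$, so $\Sigma M^\top v=0$. Therefore $V=\operatorname{im}\Sigma$ is $M$-invariant.

On $V$, with Gram matrix $(\Sigma|_V)^{-1}$, the last inequality reads $M+M^\dagger\ge\mu_0\Pi$. Taking traces,
$$
2h\dim HV\ge2\operatorname{tr}(M|_V)\ge\mu_0\dim HV.
$$
It follows that $\mu_0=2h$ and that the nonnegative operator $M+M^\dagger-2h\Pi$ on $V$ has zero trace. This proves (ii). Since $\mu_\varepsilon\to2h$, (11) proves (i). ∎

The next lemma limits how much time an orbit can spend close to a subspace. For an integer $r\ge1$, put
$$
b_r=2^{r+1}-1,\qquad \nu_r=(r+1)\sum_{j=1}^{r+1}\frac1j,\qquad
\psi_r(s)=\frac1{\nu_r}\sum_{k\ge1}\Big(1-\frac1{\nu_r}\Big)^{k-1}b_r^{\,sk}.
$$
The function $\psi_r$ is finite and smooth near $0$, with $\psi_r(0)=1$. Since $\sum_{j\le r+1}1/j\le\frac32\log_2(r+1)$,
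$$
\psi_r'(0)=\nu_r\log b_r\le0.208\,\kappa_r,\qquad \psi_1'(0)=3\log3<4. \tag{12}
$$

**Lemma 3.** *Let $D$ be accretive, let $\dim Y\le r$, and put $f(t)=\operatorname{dist}(e^{Dt}z,Y)$. If $f(t')>0$, then for all $\ell>0$ and $s>0$,*
$$
\frac1\ell\int_{t'}^{t'+\ell}\max\Big\{1,\frac{f(t')}{f(t)}\Big\}^s\,dt\le\psi_r(s).
$$

*Proof.* We first prove that
$$
f(t)\le b_r\max_{1\le j\le r+1}f(t+j\tau)\qquad\text{for all } t \text{ and all } \tau>0. \tag{13}
$$
It suffices to treat $\dim Y=r$. Let $y_1,\dots,y_r$ be an orthonormal basis of $Y$. Regard
$$\Psi(t)=e^{Dt}z\wedge y_1\wedge\dots\wedge y_r$$
as an antisymmetric tensor with $r+1$ slots, normalized so that $\|\Psi(t)\|=f(t)$. Write $\Psi=\sum_i\Psi_i$, where $\Psi_i$ collects the terms in which $e^{Dt}z$ occupies slot $i$.

Let $T_i$ act as $e^{-D\tau}$ on slot $i$, and let $\Theta$ be the time shift by $\tau$. The $T_i$ are commuting contractions, and $(I-T_i\Theta)\Psi_i=0$. Consequently
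$$\prod_{i=1}^{r+1}(I-T_i\Theta)\,\Psi=0.$$
Expanding the product expresses $\Psi(t)$ as a signed sum of $b_r$ terms. Each term is a contraction applied to some $\Psi(t+j\tau)$. This proves (13).

Let $O_0=(t',t'+\ell)$ and $O_k=\{t\in O_0:f(t)<b_r^{-k}f(t')\}$ for $k\ge1$. Take a component $(t'',t''+\ell')$ of $O_k$, and let $G$ be its part outside $O_{k+1}$. We have $f(t'')\ge b_r^{-k}f(t')$.

By (13), for each $0<\tau<\ell'/(r+1)$, some $t''+j\tau$ with $1\le j\le r+1$ lies in $G$. Hence
$$
\frac{\ell'}{r+1}\le\sum_{j=1}^{r+1}\frac{|G|}{j},
$$
that is, $|G|\ge\ell'/\nu_r$. Summing over components and iterating gives $|O_k|\le(1-1/\nu_r)^k\ell$.

For $t$ uniform on $O_0$, the quantity $\max\{1,f(t')/f(t)\}$ is thus stochastically dominated by $b_r^{\,\mathsf g}$, where $\mathsf g\ge1$ is geometric with mean $\nu_r$. Its $s$-th moment is at most $\psi_r(s)$. ∎

A sample can shrink $z$ substantially only when $z$ is near $Y$, but that is also when $z$ grows fastest. At low rates the growth prevails.

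**Lemma 4.** *Let $D+D^\dagger=2h\Pi$, where $h>0$ and $\Pi$ is the orthogonal projector onto a subspace $Y$ with $1\le\dim Y\le p$. Suppose the eigenvalues of $D$ have real parts in $(0,0.3h]$, and let $\lambda\le h/\kappa_p$. Then $DY\not\subset Y$, and (10) holds for some $s>0$.*

*Proof.* Rescale time so that $h=1$.

*Step 1: a growth bound.* In a Schur basis, write $D=\Lambda+U$ with $\Lambda$ diagonal and $U$ strictly upper triangular. The numbers $\alpha_j=\operatorname{Re}\Lambda_{jj}=\Pi_{jj}$ sum to at most $p$. For $j<l$,
$$|U_{jl}|=2|\Pi_{jl}|\le\bar U_{jl}:=2\sqrt{\alpha_j\alpha_l}.$$
Set $\bar U_{jl}=0$ otherwise. Then
$$
\sum_l(\bar U^k)_{jl}\sqrt{\alpha_l}=2^k\sqrt{\alpha_j}\sum_{j<i_1<\dots<i_k}\alpha_{i_1}\cdots\alpha_{i_k}\le\frac{(2p)^k}{k!}\sqrt{\alpha_j}.
$$
The same bound holds for columns, so the Schur test gives $\|\bar U^k\|\le(2p)^k/k!$.

Iterated variation of constants bounds $e^{Dt}$ entrywise by $e^{0.3t}\sum_kt^k\bar U^k/k!$. Therefore
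$$
\|e^{Dt}\|\le e^{0.3t}\sum_k\frac{(2pt)^k}{(k!)^2}\le\exp\big(0.3t+\sqrt{8pt}\big). \tag{14}
$$
A nonzero orbit contained in $Y$ would grow as $e^t$. Thus $DY\not\subset Y$.

*Step 2: visits near $Y$ are short.* Let $z(t)=e^{Dt}z$, with $\|z\|=1$ and $z\notin Y$. Put
$$
\eta(t)=\frac{\|\Pi z(t)\|^2}{\|z(t)\|^2}=\frac d{dt}\log\|z(t)\|,\qquad f(t)=\operatorname{dist}(z(t),Y)=\|z(t)\|\sqrt{1-\eta(t)}.
$$
Let $O=\{t>0:\eta(t)>15/16\}$. By (14), a component of $O$ of length $\ell$ satisfies $\frac{15}{16}\ell\le0.3\ell+\sqrt{8p\ell}$. Hence $\ell\le20p$. Since $\kappa_p\ge20p$, we also have $\lambda\ell\le1$ and $\lambda\le1/20$.

*Step 3: comparison.* Define
$$
g(t)=e^{-\lambda t}\|z(t)\|^{-s},\qquad \phi(t)=\lambda e^{-\lambda t}\big(f(0)/f(t)\big)^s.
$$
Inequality (10) says that $\int_0^\infty\phi\le1$. We compare $\phi$ with $-g'=(\lambda+s\eta)g$, whose integral is $1$.

Outside $O$, we have $(1-\eta)^{-1}\le1+16\eta$. Using $f(0)\le1$ and $s\le2$,
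$$
\phi\le\lambda g\,(1+16\eta)^{s/2}\le\lambda g\,(1+8s\eta)\le-g'.
$$

Now take a component $(t',t'+\ell)$ of $O$. We have $f(0)\le4f(t')/\|z(t')\|$. This is immediate if $t'=0$, and otherwise the right side equals $1$. Lemma 3 then gives
$$
\int_{t'}^{t'+\ell}\phi\le g(t')\Big[1-e^{-\lambda\ell}+\lambda\ell\big(4^s\psi_p(s)-1\big)\Big].
$$
On the other hand, $\eta>15/16$ on the component and $1-e^{-x}\ge xe^{-x}$, so
$$
\int_{t'}^{t'+\ell}(-g')\ge g(t')\big[1-e^{-\lambda\ell-15s\ell/16}\big]\ge g(t')\Big[1-e^{-\lambda\ell}+\tfrac{15}{16}s\ell\,e^{-1-20ps}\Big].
$$
It is therefore enough that
$$
\lambda\,\frac{4^s\psi_p(s)-1}{s}\le\frac{15}{16}e^{-1-20ps}.
$$
As $s\to0$, the left side tends to $\lambda(\log4+\psi_p'(0))<0.28$ by (12). The right side tends to $15/(16e)>0.34$. Thus a small $s$, independent of $z$, works. ∎

The last lemma handles a dominant pole, which Lemma 4 excludes. It uses the classical integral
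$$
\theta\int_0^\infty\log|1-t|\,t^{-\theta-1}dt=\mathrm{p.v.}\!\int_0^\infty\frac{t^{-\theta}}{t-1}\,dt=\pi\cot\pi\theta,\qquad0<\theta<1. \tag{15}
$$

**Lemma 5.** *If $\lambda<\beta/2$, there is $s>0$ such that*
$$\mathbb E\,|\rho_1e^{\beta\delta}-\rho_2|^{-s}\le(\rho_1+\rho_2)^{-s}$$
*for all $\rho_1,\rho_2\ge0$ that are not both zero.*

*Proof.* The case $\rho_1=0$ is trivial. If $\rho_1\ge\rho_2$, then
$$\frac{\rho_1e^{\beta\delta}-\rho_2}{\rho_1+\rho_2}\ge\frac{e^{\beta\delta}-1}{2},$$
which reduces this case to $\rho_1=\rho_2$. By scaling, we may thus assume $\rho_2=1$ and $\rho_1=\rho\in(0,1]$.

Put $\theta=\lambda/\beta<1/2$ and
$$I(s)=\theta\int_0^\infty\big(|1-t|^{-s}-1\big)t^{-\theta-1}dt.$$
The variable $\rho e^{\beta\delta}$ has density $\theta\rho^\theta t^{-\theta-1}$ on $(\rho,\infty)$. Since $(1-t)^{-s}-1\ge st$ on $(0,\rho)$,
$$
\mathbb E\,|1-\rho e^{\beta\delta}|^{-s}\le1+\rho^\theta I(s)-\frac{s\theta\rho}{1-\theta}.
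$$
Dominated convergence and (15) give $I(s)/s\to-\pi\cot\pi\theta$ as $s\to0$. Moreover,
$$
\pi\cot\pi\theta\ge\frac{\pi^2}{2}(1-2\theta)>\frac{1-2\theta}{1-\theta}.
$$
Fix a small $s$ with $I(s)\le-s(1-2\theta)/(1-\theta)$. Since $\rho^\theta\ge\rho$, the expectation is at most $1-s\rho\le(1+\rho)^{-s}$. ∎

*Proof of Theorem 1.* (a) Suppose first that $\lambda<\alpha/2$. Take an eigenvector $Av=av$ with $\operatorname{Re}a=\alpha$, so that $Cv\ne0$, and take $i\omega\in\sigma(S)$.

Every signal $g_1\cos\omega t+g_2\sin\omega t$ with $g_1,g_2\in\mathbb R^p$ equals $-Fe^{St}w(0)$ for suitable $F$ and $w(0)$. Hence
$$M=\operatorname{diag}(a,i\omega),\qquad H=\begin{bmatrix}Cv&Cv\end{bmatrix}$$
is a test pair on Euclidean $\mathbb C^2$. Here $D$ is accretive, and $Y=\operatorname{span}(1,1)$ is not invariant. Also,
$$
\sqrt2\operatorname{dist}(e^{D\delta}z,Y)\ge\big||z_1|e^{\alpha\delta}-|z_2|\big|,\qquad \sqrt2\operatorname{dist}(z,Y)\le|z_1|+|z_2|.
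$$
Lemma 5 gives (10), and Lemma 1 applies.

Otherwise $\alpha/2\le\lambda<h/\kappa_p$, so $\alpha<h/10$. Apply Lemma 2(ii) to the unstable part of $(A,C)$. The resulting test pair satisfies the hypotheses of Lemma 4, and Lemma 1 applies again.

(b) The unstable subspace of $\mathcal A$ is $X_u\times\{0\}$, and imaginary eigenvalues add nothing to the numerator in (4). If $\mathcal A_1$ has order $n_1$ and $\gamma>0$, it follows that
$$h(\mathcal A_1+\gamma I,\mathcal C_1)\le h+n_1\gamma.$$
For small $\gamma$, Lemma 2(i) gives an inner product with $\mathcal A_1+\mathcal A_1^\dagger+2\gamma I\le\lambda\Pi$. Choose $L_1$ with $L_1\mathcal C_1=\Pi$ and $\Pi L_1=L_1$.

The extended generator of (7), applied to $\|\tilde\chi_1\|^2$, equals
$$
\big\langle(\mathcal A_1+\mathcal A_1^\dagger-\lambda\Pi)\tilde\chi_1,\tilde\chi_1\big\rangle+\lambda\|L_1\mathcal C_2\tilde\chi_2\|^2\le-2\gamma\|\tilde\chi_1\|^2+\lambda\|L_1\mathcal C_2\tilde\chi_2\|^2.
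$$
Add a large multiple of a quadratic Lyapunov function for $\mathcal A_2$. This gives a positive definite form $W$ whose generator is at most $-\gamma_0W$ for some $\gamma_0>0$.

Dynkin's formula [19] applies because Poisson counts have all exponential moments. Thus $e^{\gamma_0t}W(\tilde\chi(t))$ is a nonnegative supermartingale. It is bounded in mean and almost surely, which proves (b). ∎

The bound $\alpha/2$ is exact for the following plants.

**Theorem 2.** *Let Assumptions 1 and 2 hold with $S=0$. Suppose every eigenvalue of $A$ in the closed right half-plane is real and positive, $X_u\ne0$, and $C$ is injective on $X_u$. Then Problem 1 is solvable for every $\lambda>\alpha/2$, with almost sure exponential convergence. Hence $\lambda_{\rm as}=\alpha/2=h/2$.*

*Proof.* By observability, we can choose coordinates with $\mathcal A_1=\operatorname{diag}(A_u,0_{p\times p})$ and $\mathcal C_1=[C_u\ \ I_p]$, where $C_u$ is injective. For $\rho\in(0,1)$, put $k=1/(1-\rho)$ and
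$$
L_1=\operatorname{col}\big(kC_u^\#,\ I-kC_uC_u^\#\big).
$$
Then $\mathcal C_1L_1=I$.

Use as coordinates the unstable component of $\tilde\chi_1$, the vector $\mathcal C_1\tilde\chi_1$, and $\tilde\chi_2$. The one-step matrix $\mathcal M(\delta)=(I-L\mathcal C)e^{\mathcal A\delta}$ is then block upper triangular, with diagonal blocks
$$
\frac{I-\rho e^{A_u\delta}}{1-\rho},\qquad0,\qquad e^{\mathcal A_2\delta}.
$$
A further fixed change of basis makes it triangular.

For $a\in\sigma(A_u)$ and $\theta=\lambda/a>1/2$, integration by parts gives
$$
\mathbb E\log\Big|\frac{1-\rho e^{a\delta}}{1-\rho}\Big|=\rho^\theta\ \mathrm{p.v.}\!\int_\rho^\infty\frac{t^{-\theta}}{t-1}\,dt. \tag{16}
$$
As $\rho\to0$, the integral tends to $\pi\cot\pi\theta<0$ if $\theta<1$, and to $-\infty$ if $\theta\ge1$. So a single small $\rho$ makes (16) negative for every $a$.

For small $q\in(0,1)$, the matrix $Z=(\mathbb E|\mathcal M_{ij}(\delta)|^q)_{ij}$ is therefore finite and triangular, with diagonal entries below $1$. By independence and subadditivity of $t^q$, the power $Z^j$ bounds the entrywise $q$-th moments of a product of $j$ one-step matrices.

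The Borel–Cantelli lemma now shows that $\tilde\chi(t_j^+)$ decays geometrically almost surely. Since $t_j/j\to1/\lambda$, and hence $(t_{j+1}-t_j)/j\to0$, the decay is exponential in continuous time. Theorem 1(a) supplies the matching lower bound. ∎

**Remark 1.** Expression (16) is the logarithmic quantity that defines the control capacity of [13], here for the random gain $e^{a\delta}-1$. It comes from a one-dimensional quotient $V/Y$. Lemmas 2–4 are what allow many weak poles to be counted together. □

At the other end of (1), almost sure regulation can require a rate arbitrarily close to $2h$, even with scheduled gains.

**Theorem 3.** *Let $m\ge0$ and $\varepsilon\in(0,2)$. There is an unstable single-input single-output plant, satisfying Assumptions 1 and 2 for every $S$, for which every $\lambda\le(2-\varepsilon)h$ is insufficient for memory $m$.*

*Proof.* For even $n\ge m+2$ and $\Omega>0$, let
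$$
\Delta=\operatorname{diag}_{k=1}^{n/2}\begin{bmatrix}0&4^k\\-4^k&0\end{bmatrix},\qquad A=I+\Omega\Delta,\qquad C=B^\top=\sqrt{2/n}\,(1,0,\dots,1,0).
$$
The plant is controllable and observable, and $h=n$. Assumption 2 holds because $\operatorname{Re}C(A-i\omega I)^{-1}C^\top>0$.

The unit vector $c(t)=e^{\Omega\Delta t}C^\top$ has period $2\pi/\Omega$. In an orthonormal eigenbasis, its entries have modulus $n^{-1/2}$ and frequencies $\pm4^k\Omega$. Each nonzero difference of frequencies arises from at most two ordered pairs. Writing a bar for the average over a period, Parseval's identity gives, for every unit vector $v$,
$$
\overline{|\langle c,v\rangle|^2}=\frac1n,\qquad\overline{|\langle c,v\rangle|^4}\le\frac3{n^2}. \tag{17}
$$

Use the test pair $(A,C)$ with the Euclidean norm and $z(0)=c(0)$. Put $\zeta(t)=e^{-Dt}z(t)$. This vector is constant between jumps, jumps along $c(\tau_j)$, and satisfies $\|z(t)\|=e^t\|\zeta(t)\|$. Define
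$$
f_j=e^{\tau_{j+m}}\operatorname{dist}\big(\zeta(\tau_j),\operatorname{span}\{c(\tau_j),\dots,c(\tau_{j+m})\}\big).
$$
The analytic curve $c$ spans $\mathbb C^n$, so $f_1>0$ almost surely.

Condition on $\tau_1,\dots,\tau_{j+m}$. This fixes $\zeta(\tau_j^+)$ and $Y'=\operatorname{span}\{c(\tau_{j+1}),\dots,c(\tau_{j+m})\}$. Let $v$ be the normalized component of $\zeta(\tau_j^+)$ orthogonal to $Y'$. With $\delta=\tau_{j+m+1}-\tau_{j+m}$,
$$
f_{j+1}\ge f_j\,e^\delta\varrho(\tau_{j+m}+\delta),\qquad\varrho(t)=\operatorname{dist}\big(v,Y'+\mathbb Cc(t)\big).
$$
Let $\eta=|\langle c,v\rangle|^2$, and let $\eta_1\ge\eta$ be the squared norm of the projection of $c$ onto $Y'+\mathbb Cv$. For almost every $t$,
$$
\varrho^{-2}=1+\frac{\eta}{1-\eta_1}\le\frac1{1-\eta_1}.
$$
By (17), $\overline{\eta_1^2}\le3(m+1)^2/n^2$.

Where $\eta_1\le1/2$, we have $\varrho^{-s}-1\le s(\eta/2+\eta_1^2)$ for $s\le2$. The set $\{\eta_1>1/2\}$ occupies a fraction at most $12(m+1)^2/n^2$ of each period. For large $n$, its components are bounded intervals with $\eta_1=1/2$ at their left endpoints. Apply Lemma 3 to the orbit $c(t)$ and the subspace $Y'+\mathbb Cv$. It bounds the average of $\varrho^{-s}$ on each component by $2^{s/2}\psi_{m+1}(s)$.

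Consequently, there are $s>0$ and $c_m<\infty$, depending only on $m$, such that
$$
\overline{\varrho^{-s}-1}\le s\Big(\frac1{2n}+\frac{c_m}{n^2}\Big).
$$
Modulo the period, an exponential density of rate $\lambda+s$ is at most $e^{2\pi(\lambda+s)/\Omega}$ times the uniform density. The conditional expectation of $(f_j/f_{j+1})^s$ is therefore at most
$$
\frac\lambda{\lambda+s}\Big[1+s\,e^{2\pi(\lambda+s)/\Omega}\Big(\frac1{2n}+\frac{c_m}{n^2}\Big)\Big].
$$
Choose $n$ large and then $\Omega$ large. This bound is then at most $1$ for every $\lambda\le(2-\varepsilon)n$, so $(f_1/f_j)^s$ is a supermartingale.

Finally, $\|z(T)\|\ge\min\{1,e^{-\vartheta}\inf_jf_j\}$, where $\vartheta$ is the waiting time from $T$ to the $m$-th subsequent point, and $\vartheta=0$ if $m=0$. The laws of $\vartheta$ and $f_1$ depend on neither $T$ nor the regulator. The maximal inequality finishes the proof as in Lemma 1. ∎

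For a single output, the obstruction usually appears already in the stabilization problem.

**Theorem 4.** *Let Assumption 1 hold, with $p=1$ and $\alpha>0$. Count eigenvalues with algebraic multiplicity.*

*(a) If $A$ has at least two eigenvalues in the closed right half-plane, every $\lambda<h/20$ is insufficient for memory $0$, using only data with $w(0)=0$.*

*(b) If it has exactly one, requirement 1 of Problem 1 can be met at every $\lambda>0$.*

*Proof.* (a) If $\alpha\le0.3h$, apply Lemmas 2, 4 and 1. Otherwise $\lambda<\alpha/6$. Restrict $(A,C)$ to a two-dimensional invariant subspace whose eigenvalues have real parts $\alpha$ and $\alpha'\in[0,\alpha]$. The restriction is observable, so $Y$ is a line that is not $D$-invariant.

Suppose $\alpha'\le2\alpha/3$. Normalize the eigenvectors by $Cv_i=1$ and declare them orthonormal. Then $D$ is accretive, $Y=\operatorname{span}(1,1)$, and
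$$
\sqrt2\operatorname{dist}(e^{D\delta}z,Y)\ge\big||z_1|e^{(\alpha-\alpha')\delta}-|z_2|\big|.
$$
Since $\alpha-\alpha'>2\lambda$, Lemma 5 gives (10).

Suppose instead that $\alpha'>2\alpha/3$, so that $\alpha'>4\lambda$. By Lyapunov's theorem, there is an inner product making $D-4\lambda I$ accretive. Apply Lemma 3 to this operator. Every exponential law is a mixture of uniform laws on intervals $(0,\ell)$. Hence, for $f(t)=\operatorname{dist}(e^{Dt}z,Y)$,
$$
\mathbb E\Big(\frac{f(0)}{f(\delta)}\Big)^s=\int_0^\infty\lambda e^{-\lambda(1+4s)t}\Big(\frac{f(0)}{e^{-4\lambda t}f(t)}\Big)^sdt\le\frac{\psi_1(s)}{1+4s}.
$$
By (12), this is at most $1$ for small $s$. In both cases Lemma 1 applies.

(b) Use (6) without the internal model, and choose the scalar $L_1$ so that $L_1\mathcal C_1=1$. The one-step matrix is block triangular with diagonal blocks $0$ and $e^{\mathcal A_2\delta}$. The last part of the proof of Theorem 2 gives almost sure convergence at every rate. ∎

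## 5. Illustrative Examples

*Example 1.* Consider $\dot x=ax+u+Ew$, $e=x-Fw$, with $a>0$ and constant $w$. For regulators with constant matrices, the critical rates are as follows.

| Objective | Critical rate |
|---|---|
| Almost sure stabilization | $0$ |
| Almost sure regulation | $a/2$ |
| Mean-square regulation | $2a$ |

The first two entries follow from Theorems 4 and 2. The third follows from Theorem 1(b) and from the event that no sample arrives, which gives $\mathbb E\,x(t)^2\ge e^{(2a-\lambda)t}x(0)^2$ when $w=0$ and $\xi(0)=0$.

At $\lambda=a$, take $\Gamma=1$ and $L=\operatorname{col}(1,a/4)$ in the original coordinates of (6). After the first sample, each further sample multiplies the disturbance estimation error by $(5-e^{a\delta})/4$. This factor has infinite absolute mean. Yet by (16) with $\rho=1/5$, its logarithmic mean is $-\frac15\log4<0$, so regulation holds almost surely.

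The memory-$1$ gain $L=\operatorname{col}(1,a/(e^{a\delta}-1))$ makes this factor zero at every rate. Thus Theorem 1(a) does not extend as stated to positive memory. Theorem 3 shows, however, that no fixed memory removes the limitation for all plants.

*Example 2.* The servomotor in [4] has the single unstable pole $0.8$ and is regulated there at $\lambda=2$. By Theorem 1, every rate above $1.6$ suffices in mean square. No regulator (3) with memory $0$ achieves regulation for all reference matrices below $0.4$, even in probability.

The surge tank in [4] has $\alpha=0.4+\sqrt{0.66}\approx1.212$ and is regulated there at $\lambda=4.5$. Every rate above $2\alpha\approx2.425$ suffices in mean square. For constant exogenous signals, Theorem 2 gives the exact value $\lambda_{\rm as}=\alpha/2\approx0.606$.

## 6. Conclusions

Under Poisson sampling and the classical solvability conditions, linear hybrid regulators with constant matrices need a sampling rate proportional to the index $h$, up to constants depending only on the number of outputs. Increasing the regulator order or moving the internal model does not remove this requirement, nor does settling for convergence in probability.

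The critical rate is determined exactly only for the plants of Theorem 2. The upper constant in (1) is optimal, but $\kappa_p$ is not claimed to be. For one output, its best value lies between $2$ and $20$. Whether it must grow with $p$, and how the critical rate of a given plant decreases with the memory $m$, remain open.
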